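# Factorial Sample Sizes for Conditional Separable Effects with Normal Baseline Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional separable effect (CSE) on an outcome truncated by death can be identified from two baseline proxies of a hidden confounder, after adjusting for a covariate recorded at $T$ visits. Existing guarantees keep $T$ fixed. We determine how far they can be extended in randomized trials with a scalar continuous confounder $U$, normal proxy errors, conditionally i.i.d. exponential-family covariates, a bounded outcome, and a survival probability that is bounded below and Lipschitz in $U$.

Suppose that treatment shifts the natural parameter of the covariates by a fixed amount. If $U$ were recorded, a sample size exponential in $T$ would give any fixed accuracy. With proxies, a factorial sample size is necessary. At $N=T^{(c+o(1))T}$, the minimax absolute error is asymptotically the fraction of control survivors with $\mu(U)>c$, apart from ties. The exponent $\mu$ is an explicit integral from weighted potential theory and does not depend on the precision of the proxies. The matching upper bound takes the law of all variables except the outcome as known. For binary covariates, under a moment condition, we attain it within a factor of two without that knowledge.

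If the shift is of order $T^{-1/2}$ and the covariates have bounded conditional variance, recording $U$ gives root-$N$ estimation uniformly in $T$. With proxies, no sample size polynomial in $T$ gives uniform consistency.

*Keywords:* confounding bridge function, minimax lower bound, time-varying confounding, truncation by death, weighted polynomial approximation

## 1 Introduction

### 1.1 Review: Baseline Proxies and Time-varying Confounders

Quality of life in a cancer trial is defined only for patients who survive. Stensrud et al. (2023) introduced the CSE for such outcomes. It is the effect of a treatment component that does not act on survival, among patients who survive under a fixed level of the other component.

Park, Stensrud and Tchetgen Tchetgen (2024) identified the CSE when survival and the outcome share a hidden cause. They use two baseline proxies and confounding bridge functions (CBFs) that depend on the whole covariate history. For a fixed number of visits $T$, they obtain a root-$N$ asymptotically normal estimator under rate conditions on the estimated CBFs. The inclusion of time-varying confounders is one of their main contributions, so it is natural to ask how long a history the baseline proxies can support.

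The closest results do not answer this question. Dukes et al. (2023) and Ying et al. (2023) developed proximal inference for mediation and longitudinal treatments with a fixed number of stages. Meza and Singh (2021) and Bennett et al. (2023) gave upper bounds for bridge functions and their functionals under source conditions. Wang et al. (2026) studied inference with weak proxies.

Exponential costs of long histories are also known. D'Amour et al. (2021) showed how restrictive overlap becomes with many covariates. Chatterjee and Diaconis (2018) showed that importance sampling needs a sample size near the exponential of a Kullback–Leibler divergence. Zhang and Jiang (2025) and Jajoo (2026) proved lower bounds exponential in the horizon for certain problems of policy evaluation with hidden states. We know of no earlier result that finds the additional cost, as follow-up lengthens, of replacing a confounder by baseline proxies.

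### 1.2 Contributions

All results concern the model of Section 3.

1. For a fixed covariate shift, we find the limiting minimax risk on the scale $N=T^{cT}$ when only the outcome law is unknown (Theorem 4.2). The exponent is a Mhaskar–Rakhmanov–Saff integral and generally differs from the Kullback–Leibler divergence. Bounding finitely many derivatives of the outcome regression in $U$ does not lower the threshold for consistency.

2. For binary covariates, we construct a matching estimator that uses no unknown quantity. Under a moment condition, it attains the limiting risk within a factor of two (Theorem 4.3).

3. For a shift of order $T^{-1/2}$, we find the limiting risk at polynomial sample sizes, again with only the outcome law unknown. It is a strictly positive step function of $\log N/\log T$, even when overlap holds uniformly in $T$ (Theorem 5.1). For smooth outcome regressions, no polynomial rate in $N$ holds uniformly in $T$. For outcome CBFs bounded by one, no exponent above $1/4$ does (Theorem 5.2).

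4. For binary covariates, the laws that give these lower bounds can be chosen to satisfy the identifying assumptions of Park et al. (2024) for randomized trials, with bounded outcome and treatment CBFs at each $T$ (Proposition A.2). Those assumptions therefore do not support a guarantee that is uniform in $T$.

Several tools are borrowed. Pairing two-point lower bounds with linear estimators follows Donoho and Liu (1991). The moment bound for normal mixtures follows Cai and Low (2011) and Wu and Yang (2020). Removing normal error with imaginary noise is a device of Stefanski (1989). The results on weighted polynomials are due to Mhaskar and Saff (1985), Saff and Totik (1997) and Totik (2000).

## 2 Setup

The temporal order is $(U,Z,W,A,D_1,X_1,\dots,D_T,X_T,D_{T+1},Y)$. Here $U$ is hidden, $Z$ and $W$ are proxies, $D_t$ indicates death by time $t$, and $\bar X=(X_1,\dots,X_T)$. Covariates and the outcome are recorded only while the patient is alive. Treatment has components $A_Y$ and $A_D$, and both equal $A$ in the trial. We observe $N$ independent patients.

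Let $P_a$ and $E_a$ denote the law and expectation among survivors in arm $a$, and let $m_a(u,\bar x)=E_a(Y\mid U=u,\bar X=\bar x)$. Under the assumptions below, the CSE at $a_D=0$ is
$$
\tau=E\{Y^{(1,0)}-Y^{(0,0)}\mid D_{T+1}^{(a_D=0)}=0\}=E_0\{m_1(U,\bar X)-m_0(U,\bar X)\}.
$$
We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\|\cdot\|_1$ for the Lebesgue $L_1$ norm.

## 3 Assumptions

The following mechanisms are assumed to hold for all four values of $(A_Y,A_D)$.

**(C1)** (*Baseline Variables*) $U$ has a bounded, continuous, positive density $\rho$ on $\mathbb R$. The proxies are $Z=U+\sigma e_Z$ and $W=U+\sigma_We_W$, with $\sigma,\sigma_W>0$ and standard normal errors. Treatment $A$ is Bernoulli$(1/2)$. The variables $U,e_Z,e_W,A$ are independent.

**(C2)** (*Covariates*) Given survival to visit $t$ and the past, $X_t$ has density $\exp\{\theta x-\Psi(\theta)\}$ with $\theta=U+\delta A_D$. The base measure is a nondegenerate probability measure whose cumulant function $\Psi$ is finite on $\mathbb R$.

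**(C3)** (*Survival*) The hazard at time $t+1$ depends only on $(A_D,U,X_1,\dots,X_t)$. Let $s_a(u,\bar x)$ be the product of the $T+1$ conditional survival probabilities under $A_D=a$. Then $s_a\ge s_*>0$, and $s_a$ is $M$-Lipschitz in $u$.

**(C4)** (*Outcome*) Among survivors, $|Y|\le1$, and the law of $Y$ given the past depends only on $(A_Y,U,W,\bar X)$.

The quantities $\rho,\sigma,\sigma_W,\Psi,s_*,M$ do not change with $T$, but the hazards may. Assumption (C2) includes logistic binary covariates, Poisson counts and normal covariates.

These mechanisms satisfy the consistency, randomization, positivity, isolation, dismissibility and proxy conditions of Park et al. (2024). Their completeness conditions also hold, because convolution with a normal density is injective on $L_1$.

We call the law specified by (C1)–(C3) the *design*. Define
$$
R(N,T)=\inf_{\hat\tau}\ \sup\ E|\hat\tau-\tau|,
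$$
where the supremum is over outcome laws satisfying (C4) and the estimator may use the design. A lower bound on $R$ therefore also applies when the design is unknown. Discarding the treated arm already gives risk $1+O(N^{-1/2})$.

We use three variants of this risk.

- $R_{\rm obs}$ is the risk when $U$ is also observed.
- $R_k$ requires each $m_a(\cdot,\bar x)$ to have its first $k$ derivatives bounded by one.
- $R_{\rm cbf}$ requires $m_a(u,\bar x)=E\{h_a(W,\bar x)\mid U=u\}$ for some $|h_a|\le1$, so that the outcome CBF is bounded by one.

## 4 Minimax Risk under a Fixed Covariate Shift

### 4.1 Two Exponents

Fix $\delta\ne0$ and put
$$
K_u(\theta)=\Psi(\theta)-\Psi(u)-(\theta-u)\Psi'(u),\qquad \kappa(u)=K_u(u+\delta).
$$
Thus $\kappa(u)$ is the Kullback–Leibler divergence per visit between the two arms. The following benchmark is a minimax form of the argument of Chatterjee and Diaconis (2018).

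**Proposition 4.1.** *Suppose that (C1)–(C4) hold, $T\to\infty$ and $\log N/T\to c\in(0,\infty)$. Then*
$$
P_0\{\kappa(U)>c\}-o(1)\le R_{\rm obs}(N,T)\le P_0\{\kappa(U)\ge c\}+o(1).
$$

For hidden $U$, we need a different exponent. Let $r=r(u)$, of the same sign as $\delta$, be the unique solution of
$$
\frac1\pi\int_0^\pi\Psi'(u+\delta-r+r\cos t)\,dt=\Psi'(u).
$$
Define
$$
\mu(u)=\frac r\pi\int_0^\pi\Psi'(u+\delta-r+r\cos t)\cos t\,dt. \tag{1}
$$
Lemma A.1 shows that $\mu$ is well defined, positive and continuous.

### 4.2 The Factorial Threshold

**Theorem 4.2.** *Suppose that (C1)–(C4) hold with fixed $\delta\neq0$. Let $N,T\to\infty$ with $\log N/(T\log T)\to c\in[0,\infty)$.*

*(i) The minimax risk satisfies*
$$
P_0\{\mu(U)>c\}-o(1)\le R(N,T)\le P_0\{\mu(U)\ge c\}+o(1).
$$

*(ii) If $c<\sup_u\mu(u)$, then $\liminf R_k(N,T)>0$ for every $k$.*

In words, the contribution of control survivors with $U=u$ becomes estimable at about $\lfloor\mu(u)T\rfloor!$ patients, on the logarithmic scale. If $N\le e^{CT}$ for any fixed $C$, then $R\to1$, and the treated arm is asymptotically useless in the worst case. This holds for arbitrarily precise proxies. It holds even though each survivor's history determines $U$ to within $O_P(T^{-1/2})$.

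The mechanism is as follows. A history typical of a control patient with $U=u$ is typical of a treated patient with $U=u-\delta$. The CSE requires the outcomes of the rare treated patients who have that history and $U$ near $u$. Isolating them takes a polynomial weight in $U$ of degree about $\mu(u)T$. A normal proxy supplies a weight of degree $n$ at a variance cost of about $n!$.

Three examples compare the exponents.

- **Normal covariates.** Here $r=\delta$ and $\mu=\kappa=\delta^2/2$. Hiding $U$ moves the threshold from $e^{\delta^2T/2}$ to $T^{\delta^2T/2}$.
- **Binary covariates.** At $u=0$, symmetry gives $r=\delta$. As $|\delta|\to\infty$, we have $\mu(0)\sim|\delta|/\pi$ and $\kappa(0)\sim|\delta|/2$.
- **Poisson covariates.** In terms of modified Bessel functions, $r-\log \mathrm I_0(r)=\delta$ and $\mu(u)=e^ur\,\mathrm I_1(r)/\mathrm I_0(r)$. As $\delta\to\infty$, we have $\mu(u)\sim e^{u+2\delta}/(2\pi)$ and $\kappa(u)\sim e^{u+\delta}$.

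### 4.3 An Estimator for an Unknown Design

Let the covariates be binary, with $\Psi(\theta)=\log\{(1+e^\theta)/2\}$. Write $S=\sum_tX_t$. For $0<S<T$, let $\lambda_S$ be the probability density proportional to $\exp\{\theta S-T\Psi(\theta)\}$. For a function $b$, put $g_b(u)=E\{b(Z)\mid U=u\}$. Set
$$
n=\lfloor Ne^{-T\sqrt{\log T}}\rfloor,\qquad B=ne^{-T\sqrt{\log T}}.
$$

1. On half of the sample, let $\hat\sigma^2$ be the mean of $Z(Z-W)$. Let $e^{\hat\delta}=\sum X_1/\sum(1-X_1)e^{Z-\hat\sigma^2/2}$, summing over treated patients alive at the first visit.
2. Using $(\hat\delta,\hat\sigma)$, choose $b_S$ to minimize $\|g_b\lambda_S(\cdot+\delta)-\lambda_S\|_1$ to within $1/T$, subject to $\int E\{b^2(Z)\mid U=u\}\lambda_S(u+\delta)\,du<B$.
3. On $n$ new patients, let $\hat m(\bar x)=\sum b_S(Z)Y/\sum b_S(Z)$, summing over treated survivors with history $\bar x$. Truncate it to $[-1,1]$.
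4. On $n$ further patients, let $\hat\tau$ be the mean of $\hat m(\bar X)-Y$ over control survivors.

Set $\hat m(\bar x)$ or $\hat\tau$ to zero when it is undefined.

**Theorem 4.3.** *Suppose that the conditions of Theorem 4.2 hold with $c>0$, that the covariates are binary, and that $Ee^{2|U|}<\infty$. Uniformly over outcome laws,*
$$
E|\hat\tau-\tau|\le 2P_0\{\mu(U)\ge c\}+o(1).
$$

## 5 Minimax Risk under a Local Covariate Shift

In Section 4, the two arms have nearly singular covariate laws given $U$. We now take $\delta=\Delta/\sqrt T$ with fixed $\Delta\ne0$, which removes that obstacle. Define
$$
\mathcal E_j(d)=\min_{\deg H\le j}\int|\phi(y-d)-H(y)\phi(y)|\,dy,
$$
where $H$ ranges over polynomials. This is positive for $d\ne0$, because $e^{dy}$ is not a polynomial.

**Theorem 5.1.** *Suppose that (C1)–(C4) hold with $\delta=\Delta/\sqrt T$.*

*(i) If $\Psi''$ is bounded, then $E_1\{(dP_0/dP_1)^2(U,\bar X)\}$ is bounded in $T$, and $\sup_TR_{\rm obs}(N,T)=O(N^{-1/2})$.*

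*(ii) If $T\to\infty$ and $\log N/\log T\to\beta\in(j,j+1)$ for an integer $j\ge0$, then*
$$
R(N,T)=E_0\,\mathcal E_j\big(\Delta\sqrt{\Psi''(U)}\big)+o(1).
$$
*In particular, the risk stays bounded away from zero.*

Each additional degree of the approximating polynomial thus costs another factor of $T$ in sample size. Restricting the outcome regression does not restore a uniform root-$N$ rate.

**Theorem 5.2.** *Suppose that (C1)–(C4) hold with $\delta=\Delta/\sqrt T$.*

*(i) For every $k$ and $\epsilon>0$, we have $\sup_TR_k(N,T)\ge N^{-\epsilon}$ for all large $N$.*

*(ii) If $N=o(T^2)$, then $\liminf\sqrt T\,R_{\rm cbf}(N,T)\ge|\Delta|e^{-\sigma_W^2/2}/2$. Hence $\sup_TR_{\rm cbf}(N,T)$ is not $O(N^{-\epsilon})$ for any $\epsilon>1/4$.*

## 6 Concluding Remarks

A covariate history that is informative about $U$ leaves little variation in $U$ for a baseline proxy to detect. If treatment also shifts that history, the remaining variation still confounds the comparison of survivors. Completeness holds at every $T$ in our model, so it does not register this loss. Nor does the marginal association between $Z$ and $W$, which is unchanged as $T$ grows.

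The results have limits. They concern a scalar confounder and normal proxy errors. The proxy variances affect the $o(T\log T)$ term in $\log N$, so Theorem 4.2 is not a numerical sample-size rule for short trials. The upper bound in Theorem 5.1 uses the design, and we have not shown that the exponent $1/4$ is attainable.

# Supplementary Material

Section A gives details on the exponent and the CBFs. Section B contains the remaining proofs.

## A Details of the Main Paper

### A.1 Weighted Polynomials and the Exponent $\mu$

We use the following published results. Let $K$ be smooth and convex on $\mathbb R$, with $K(x)/\log|x|\to\infty$ as $|x|\to\infty$, and let $c>0$. Write $\langle\cdot\rangle$ for the average over $t\in[0,\pi]$.

**(F1)** The equilibrium measure of the weight $e^{-K/c}$ is supported on an interval $I=[v-r,v+r]$, with $r>0$, that satisfies
$$
\langle K'(v+r\cos t)\rangle=0,\qquad r\langle K'(v+r\cos t)\cos t\rangle=c \tag{2}
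$$
(Saff and Totik, 1997, Theorems IV.1.10–IV.1.11).

**(F2)** For every polynomial $H$ of degree at most $n$, the supremum of $|H|e^{-nK/c}$ over $\mathbb R$ equals its supremum over $I$ (Mhaskar and Saff, 1985).

**(F3)** Every continuous function that vanishes outside $I$ is the uniform limit of a sequence $H_ne^{-nK/c}$ with $\deg H_n\le n$ (Totik, 2000).

The function $K_u$ is strictly convex with minimum zero at $u$. It therefore grows at least linearly, and these results apply. Denote its interval by $I_u(c)$, and put $I_u(0)=\{u\}$.

**Lemma A.1.** *The endpoints of $I_u(c)$ are continuous in $u$ and in $c$. The function $\mu$ is well defined, positive and continuous. The point $u+\delta$ is outside $I_u(c)$ if $c<\mu(u)$, and in its interior if $c>\mu(u)$.*

*Proof.* For each $r>0$, the first equation in (2) has a unique solution $v(r)\in(u-r,u+r)$. Let $c(r)$ be defined by the second equation. Put $a_i=\langle K_u''(v+r\cos t)\cos^it\rangle$. Implicit differentiation gives
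$$
v'(r)=-a_1/a_0\in(-1,1),\qquad \{c(r)/r\}'=a_2-a_1^2/a_0>0.
$$
Also $c(r)/r\to0$ as $r\to0$. Hence $c(r)$ increases from $0$ to $\infty$, and both endpoints move strictly outward from $u$.

Suppose that the right endpoint stayed bounded as $r\to\infty$. Then $v+r\cos t\to-\infty$ for each $t>0$. By Fatou's lemma, the first average in (2) would eventually be negative, which is impossible. The same argument applies to the left endpoint.

Thus $u+\delta$ is an endpoint for exactly one $r>0$. After giving $r$ the sign of $\delta$, the corresponding $c(r)$ is (1). Continuity follows from the implicit function theorem. ∎

### A.2 Existence of the Confounding Bridge Functions

Every lower bound with hidden $U$ comes from two laws with a common design. In these laws, $Y\in\{-1,1\}$ has conditional mean $\pm m(U,\bar X)$ when $A_Y=1$, and mean zero otherwise.

**Proposition A.2.** *Suppose that the covariates are binary. Fix $N$, $T$, $\eta>0$ and such a pair of laws. There is another pair, again with a common design, that satisfies the identifying assumptions in Supplement A.7 of Park et al. (2024) and has bounded outcome and treatment CBFs. Its CSEs differ from the original ones by less than $\eta$. So do its $N$-sample laws, in total variation. The restrictions defining $R_k$ and $R_{\rm cbf}$ are preserved.*

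*Proof.* Let $F_\Omega(x)=(1-\cos\Omega x)/(\pi\Omega x^2)$ be the Fejér density. Its Fourier transform is supported in $[-\Omega,\Omega]$. Choose $G\in L_1$ whose transform is smooth, even, compactly supported and equal to $e^{\sigma^2t^2/2}$ on that interval. Then $F_\Omega=F_\Omega*G*\phi_\sigma$. For bounded $f$, it follows that $f*F_\Omega$ is the conditional mean given $U$ of a bounded function of $Z$. The same holds for $W$.

Replace $m(\cdot,\bar x)$ by $m(\cdot,\bar x)*F_\Omega$. This gives a bounded outcome CBF and preserves the restrictions. The new function converges to $m$ in $L_1(P_0+P_1)$ as $\Omega\to\infty$.

Next consider the ratio of the unnormalized survivor densities,
$$
f(u,\bar x)=\frac{s_0(u,\bar x)}{s_1(u,\bar x)}\,e^{-\delta S}\Big(\frac{1+e^{u+\delta}}{1+e^u}\Big)^T.
$$
For fixed $T$, it is bounded, bounded away from zero and Lipschitz in $u$. Hence $(f*F_\Omega)/f\to1$ uniformly.

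Multiply the last survival probability under $A_D=0$ by $(1-\eta')(f*F_\Omega)/f$. For large $\Omega$, this factor lies in $[1-2\eta',1]$. The new ratio is $(1-\eta')f*F_\Omega=E\{q(Z,\bar x)\mid U\}$ for a bounded $q$. Then $q_1=2q$ satisfies
$$
E\{2(1-A)-Aq_1(Z,\bar X)\mid U,W,\bar X,D_{T+1}=0\}=0,
$$
so it is a treatment CBF. The conditional independences, positivity and completeness are unchanged. Taking $\eta'$ small and $\Omega$ large proves the claim. ∎

## B Proof

Constants denoted by $C$ do not depend on $N$ or $T$.

### B.1 Preliminary Lemmas

For a history $\bar x$, let $p_a$ be the density of $U$ given $\bar X=\bar x$ under $P_a$. Let $L(\bar x)$ be the density of $\bar X$ under $P_0$ with respect to its law under $P_1$. Let $\mathcal F$ be the class of functions of $u$ allowed in $R$, $R_k$ or $R_{\rm cbf}$, and let $R_{\mathcal F}$ be the corresponding risk. Define
$$
\begin{aligned}
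V(m)&=E_1\big[E_1\{m(U)\mid Z,W,\bar X\}^2\mid\bar X=\bar x\big],\\
\underline e_B(\bar x)&=\sup\Big\{\int mp_0:\ m\in\mathcal F,\ V(m)<1/B\Big\},\\
\overline e_B(\bar x)&=\inf\big\{\|g_bp_1-p_0\|_1:\ E_1\{b^2(Z)\mid\bar X=\bar x\}<B\big\}.
\end{aligned}
$$
Both $\underline e_B$ and $\overline e_B$ lie in $[0,1]$.

**Lemma B.1.** *For $B\ge1$,*
$$
R_{\mathcal F}\ge\big(1-\sqrt{2N/B}\big)E_0\underline e_B.
$$
*For $B,y>0$,*
$$
R\le E_0\overline e_B+P_0(L>y)+C\sqrt{(yB+1)/N}.
$$

*Proof.* Both constraints are open. We may therefore restrict $m$ to a countable subset of $\mathcal F$ that is dense in $L_2(\phi)$; by boundedness, it is also dense in $L_2(p_0+p_1)$. We may restrict $b$ to compactly supported piecewise linear functions with rational nodes and values. Consequently, both quantities are measurable. We can also choose measurable $m(u,\bar x)$ and $b(z,\bar x)$ that come within any $\eta>0$ of them.

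For the lower bound, use the pair described in Section A.2. Its CSEs are $\pm t$, where $t\ge E_0\underline e_B-\eta$. The observed laws differ only in the outcome of treated survivors. That outcome has conditional mean $\pm\tilde m$, where $\tilde m=E_1(m\mid Z,W,\bar X)$.

Since $\sqrt{1-\tilde m^2}\ge1-\tilde m^2$, the Hellinger affinity for one patient is at least $1-1/B$. The total variation distance for $N$ patients is thus at most $\sqrt{2N/B}$. Integrating $|\hat\tau-t|+|\hat\tau+t|\ge2t$ against the minimum of the two laws gives the first claim.

For the upper bound, let $w=L\,1(L\le y)\,b(Z,\bar X)$. Use the sample mean of
$$
(1-D_{T+1})Y\Big\{\frac{Aw}{\Pr(A=1,D_{T+1}=0)}-\frac{1-A}{\Pr(A=0,D_{T+1}=0)}\Big\}.
$$
Under $P_1$, the variables $Y$ and $Z$ are independent given $(U,\bar X)$. Hence $E_1(bY\mid\bar x)=\int m_1g_bp_1$. The absolute bias is therefore at most $E_0\overline e_B+\eta+P_0(L>y)$. Finally, $E_1w^2\le yB$, and both denominators are at least $s_*/2$. ∎

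**Lemma B.2.** *Put $\tilde\sigma^{-2}=\sigma^{-2}+\sigma_W^{-2}$. Let $|m|\le1$ vanish outside an interval $J$ of length $\ell$. Let $\bar u$ be the mean of $p_1$ conditioned on $J$. Then*
$$
V(m)\le\frac{e^{\ell^2/(2\tilde\sigma^2)}}{\int_Jp_1}\sum_{i\ge0}\frac{\{\int m(u)(u-\bar u)^ip_1(u)\,du\}^2}{\tilde\sigma^{2i}\,i!}. \tag{3}
$$
*If $\int mHp_1=0$ for every polynomial $H$ of degree at most $n$, then*
$$
V(m)\le e^{3\ell^2/(2\tilde\sigma^2)}\frac{(\ell/\tilde\sigma)^{2n+2}}{(n+1)!}. \tag{4}
$$

*Proof.* The precision-weighted mean of $Z$ and $W$ is sufficient for $U$ and has law $N(U,\tilde\sigma^2)$. Therefore
$$
V(m)=\int\frac{\{(mp_1)*\phi_{\tilde\sigma}\}^2}{p_1*\phi_{\tilde\sigma}}.
$$
By Jensen's inequality, the denominator at $z$ is at least $(\int_Jp_1)\,e^{-\ell^2/(2\tilde\sigma^2)}\phi_{\tilde\sigma}(z-\bar u)$. Moreover,
$$
\int\frac{\phi_{\tilde\sigma}(z-u)\phi_{\tilde\sigma}(z-u')}{\phi_{\tilde\sigma}(z-\bar u)}\,dz=e^{(u-\bar u)(u'-\bar u)/\tilde\sigma^2}.
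$$
Expanding the exponential gives (3). For (4), the terms with $i\le n$ vanish, and each remaining integral is at most $\ell^i\int_Jp_1$ in absolute value. ∎

Call a sequence of histories, with $T\to\infty$, *typical for $u_0$* if
$$
\xi=S-T\Psi'(u_0)=O(\sqrt T),\qquad S=\textstyle\sum_tx_t.
$$
Along such a sequence, write $K=K_{u_0}$, $\iota=\Psi''(u_0)$ and $\omega_a(u)=\rho(u)s_a(u,\bar x)$. Let $\lambda$ be the probability density proportional to $\exp\{\theta S-T\Psi(\theta)\}$. Constants may depend on $u_0$ and on the bound for $|\xi|/\sqrt T$.

**Lemma B.3.** *(i) Let $\delta$ be bounded. Along a sequence typical for $u_0$, for large $T$,*
$$
\lambda(\theta)=\gamma e^{\xi(\theta-u_0)-TK(\theta)},\qquad p_a(u)=\omega_a(u)\lambda(u+a\delta)/C_a. \tag{5}
$$
*Here $\gamma\asymp\sqrt T$ and $C_a=\omega_a(u_0-a\delta)+o(1)\asymp1$. Under $\lambda$, the density of $\sqrt{T\iota}(\theta-u_0)-\xi/\sqrt{T\iota}$ converges pointwise to $\phi$ and is bounded by $Ce^{-|y|}$. Also $\|p_0-\lambda\|_1\to0$ and $L=O(1)$.*

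*(ii) Let $f_T(\bar x)$ and $f(u)$ be measurable and uniformly bounded. Suppose that, for every $u_0$, we have $\limsup f_T\le f(u_0)$ along all sequences typical for $u_0$. Then $E_0f_T(\bar X)\le E_0f(U)+o(1)$. The corresponding statement for lower limits also holds.*

*Proof.* (i) The formulas in (5) follow from the definition of $K$ and Bayes' rule. For fixed $t$, we have $TK(u_0+t/\sqrt T)\to\iota t^2/2$. Convexity gives
$$
TK(u_0+t/\sqrt T)\ge C^{-1}\min(t^2,\sqrt T|t|).
$$
These two facts give the order of $\gamma$, the normal limit and the exponential bound.

The functions $\omega_a$ are uniformly bounded, locally equicontinuous and at least $s_*\rho$. Since $\lambda$ concentrates at $u_0$, the claims about $C_a$ and $p_0$ follow. Finally, $L\le C_0/(s_*C_1)$.

(ii) The law of $(U,\bar X)$ under $P_0$ lies between $s_*$ and $1/s_*$ times its law in a control arm without deaths. Under the latter law, given $U=u_0$, Chebyshev's inequality bounds the probability of $|\xi|>t\sqrt T$ by $\iota/t^2$. For fixed $t$, the hypothesis makes $\{f_T-f(u_0)\}_+$ tend to zero uniformly on the complementary event. Let $T\to\infty$ and then $t\to\infty$, and apply dominated convergence in $u_0$. ∎

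### B.2 Proof of Proposition 4.1

Let $L^*=(dP_0/dP_1)(U,\bar X)$. Then
$$
\log L^*=T\kappa(U)-\delta\{S-T\Psi'(U)\}+O(1),
$$
so $T^{-1}\log L^*-\kappa(U)\to0$ in $P_0$-probability.

For the lower bound, use the two-point argument of Lemma B.1 with $m=1(L^*>NT)$, for which $E_1m^2\le1/(NT)$. For the upper bound, use the weight $w=L^*1(L^*\le N/T)$. The resulting bias is at most $P_0(L^*>N/T)$, and the variance is $O(1/T+1/N)$. ∎

### B.3 Proof of the Lower Bounds in Theorem 4.2

Take a sequence typical for $u_0$, where $\mu(u_0)>c$. We work in the coordinate $x=u+\delta$. Put $x_0=u_0+\delta$ and $\tilde p(x)=p_1(x-\delta)$.

By Lemma A.1, the distance $d_c(u_0)$ from $x_0$ to $I_{u_0}(c)$ is positive. Put $h=\min\{1,d_c(u_0)/3\}$. Choose $c<c_1<c_2$ close enough to $c$ that $I=I_{u_0}(c_2)$ is disjoint from $[x_0-h,x_0+h]$. Let $n_i=\lfloor c_iT\rfloor$.

Fix a smooth function $\chi_0$ supported in $[x_0-h,x_0+h]$. Fix a smooth, compactly supported $\chi_1\ge0$ that equals one on $I$. Let $J$ be a compact interval containing both supports. We will alter $\chi_0$ by an exponentially small amount so that its moments up to order $n_1$ vanish.

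*Step 1: polynomial inequalities.* For $\deg H\le n_1$, put $\|H\|=\sup_I|H|e^{-TK}$. On $J$, the weights $e^{-TK}$ and $e^{-n_2K/c_2}$ are within constant factors of each other.

Let $l$ be the increasing affine map of $I$ onto $[-1,1]$. On the support of $\chi_0$, its absolute value exceeds a constant greater than one. Apply (F2) to $H$ and to $Hl^{n_2-n_1}$. For some $\epsilon>0$, this gives
$$
\sup_J|H|e^{-TK}\le C\|H\|,\qquad \sup_{\operatorname{supp}\chi_0}|H|e^{-TK}\le Ce^{-\epsilon T}\|H\|. \tag{6}
$$
On a subinterval of $J$ of length $1/T$, the weight $e^{-TK}$ varies by a bounded factor. On that subinterval, Markov's polynomial inequality gives $\sup|H'|\le2n_1^2T\sup|H|$. Therefore, for each $i$,
$$
\sup_J|(He^{-TK})^{(i)}|\le C_iT^{3i}\|H\|. \tag{7}
$$
In particular, $|H|e^{-TK}\ge\|H\|/2$ on a subinterval of $I$ of length at least $T^{-3}/C$.

By (5), $\tilde p=e^{-TK+O(\sqrt T)}$ uniformly on $J$. Hence
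$$
\int\chi_1H^2e^{-TK}\tilde p\ge e^{-C\sqrt T}\|H\|^2,\qquad
\Big|\int\chi_0H\tilde p\Big|\le e^{-\epsilon T+C\sqrt T}\|H\|. \tag{8}
$$

*Step 2: the outcome regression.* By finite-dimensional Riesz representation, there is a polynomial $H^*$ of degree at most $n_1$ such that
$$
\int\chi_1H^*He^{-TK}\tilde p=\int\chi_0H\tilde p\qquad\text{whenever }\deg H\le n_1.
$$
Taking $H=H^*$ and using (8) gives $\|H^*\|\le e^{-\epsilon T+C\sqrt T}$. Define
$$
m(u)=(\chi_0-\chi_1H^*e^{-TK})(u+\delta).
$$
By (6) and (7), the second term tends to zero uniformly, together with each of its derivatives. Since $p_0$ concentrates at $u_0$, we obtain $\int mp_0\to\chi_0(x_0)$.

By construction, $m$ is orthogonal under $p_1$ to all polynomials of degree at most $n_1$. By (4), for large $T$,
$$
V(m)\le C^{n_1}/n_1!=T^{-(c_1+o(1))T}<1/B,\qquad\text{where }B=N\log T.
$$

*Step 3: conclusion.* For part (i), choose $0\le\chi_0\le\chi_0(x_0)=1-\eta$. Then $|m|\le1$ eventually. As $\eta$ is arbitrary, $\underline e_B\to1$. Lemmas B.1 and B.3(ii) give the lower bound.

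For part (ii), fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Take $\chi_0(x)=a_kh^k\chi\{(x-x_0)/h\}$. Here $a_k>0$ is a constant small enough that all derivatives of orders $0,\dots,k$ are bounded by $1/2$. The same lemmas give
$$
\liminf R_k\ge s_*a_k\int\min\{1,d_c(u)/3\}^k\rho(u)\,du.
$$
The integrand is positive on the nonempty open set $\{\mu>c\}$. ∎

### B.4 Proof of the Upper Bound in Theorem 4.2

**Lemma B.4.** *Let $\mu(u_0)<c_1$. Along any sequence typical for $u_0$, there are functions $b=b_T$ such that*
$$
\|g_b\lambda(\cdot+\delta)-\lambda\|_1\to0,\qquad
\int E\{b^2(Z)\mid U=u\}\lambda(u+\delta)\,du\le T^{(c_1+o(1))T}.
$$
*This remains true if $(\delta,\sigma)$ is replaced by a sequence converging to it.*

*Proof.* Let $x_0=u_0+\delta$, using the limiting value of $\delta$. By Lemma A.1, $x_0$ is interior to $I_{u_0}(c_1)$. Put $n=\lfloor c_1T\rfloor$. By (F3), there are polynomials $H_n$ of degree at most $n$ such that $H_ne^{-nK/c_1}$ converges uniformly to a compactly supported continuous function equal to one at $x_0$.

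Let $\Omega=T^{1/2}(\log T)^{1/4}$ and $\Lambda=\lambda*F_\Omega$. By Lemma B.3(i), the rescaled densities $\lambda$ converge in $L_1$. Since $\Omega/\sqrt T\to\infty$, it follows that $\|\Lambda-\lambda\|_1\to0$. Fourier inversion shows that $\Lambda$ is entire, with $|\Lambda(z)|\le\Omega e^{\Omega|\operatorname{Im}z|}$.

Put $\epsilon_T=T-n/c_1\in[0,1/c_1)$. With $x=u+\delta$, define the entire function
$$
g(u)=\gamma^{-1}e^{\epsilon_TK(x_0)-\xi(x-u_0)}H_n(x)\Lambda(u).
$$
By (5),
$$
g(u)\lambda(x)=\big[e^{-\epsilon_T\{K(x)-K(x_0)\}}H_n(x)e^{-nK(x)/c_1}\big]\Lambda(u).
$$
The bracket is uniformly bounded, because $K\ge0$. It tends to one as $T\to\infty$ and $x\to x_0$. The probability density $\Lambda$ concentrates at $u_0$, so $\|g\lambda(\cdot+\delta)-\lambda\|_1\to0$.

Let $e,e'$ be independent standard normal variables, and put $\zeta=\sigma(e+\mathrm ie')$. Define $b(z)=Eg(z+\mathrm i\sigma e')$. This is finite because $g$ has exponential type, and real because $g$ is real on $\mathbb R$. The law of $\zeta$ is rotation invariant. The mean value property and Jensen's inequality therefore give
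$$
g_b(u)=Eg(u+\zeta)=g(u),\qquad E\{b^2(Z)\mid U=u\}\le E|g(u+\zeta)|^2. \tag{9}
$$

It remains to bound the last expectation. On the fixed interval $I_{u_0}(c_1)$, we have $|H_n|\le e^{CT}$. Bernstein's growth inequality for polynomials then gives $|H_n(z)|\le e^{CT}(1+|z|)^n$ on $\mathbb C$. Since $|\xi|\le\Omega$ eventually,
$$
|g(u+\zeta)|^2\le e^{CT}(1+|x|)^{2n}e^{2|\xi||x|}\,(1+|\zeta|)^{2n}e^{4\Omega|\zeta|}.
$$
The function $K$ grows at least linearly, so
$$
\int(1+|x|)^{2n}e^{2|\xi||x|}\lambda(x)\,dx\le e^{CT}.
$$
By the Cauchy–Schwarz inequality and $E|\zeta|^{4n}=(2\sigma^2)^{2n}(2n)!$,
$$
E\{(1+|\zeta|)^{2n}e^{4\Omega|\zeta|}\}\le C^nn^ne^{C\Omega^2}=T^{(c_1+o(1))T}.
$$
Multiplying these bounds proves the lemma. ∎

To finish the proof of Theorem 4.2, take $B=N/(\log T)^2$ and $y=\log T$. If $\mu(u_0)<c$, choose $c_1\in(\mu(u_0),c)$. Multiply the weight in Lemma B.4 by the bounded constant $C_1/\omega_1(u_0)$. For the new weight $\tilde b$,
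$$
g_{\tilde b}(u)p_1(u)=\frac{\omega_1(u)}{\omega_1(u_0)}\,g_b(u)\lambda(u+\delta).
$$
This is within $o(1)$ of $\lambda$ in $L_1$, and hence of $p_0$. The second moment of $\tilde b$ is at most $T^{(c_1+o(1))T}<B$. Thus $\overline e_B\to0$ along the sequence.

Lemma B.3 now gives $E_0\overline e_B\le P_0\{\mu(U)\ge c\}+o(1)$ and $P_0(L>y)\to0$. Apply Lemma B.1. ∎

### B.5 Proof of Theorem 4.3

First suppose that Steps 2–4 use the parameters that generate the data. We allow these to be any sequence $(\delta_T,\sigma_T)\to(\delta,\sigma)$.

Take a sequence of histories typical for $u_0$, with $\mu(u_0)<c$. Since $\log B/(T\log T)\to c$, Lemma B.4 shows that the objective in Step 2 tends to zero. By (5), uniformly over outcome laws,
$$
E_1(b_SY\mid\bar x)=\frac{\omega_1(u_0)}{C_1}\int m_1p_0+o(1),\qquad E_1(b_S\mid\bar x)=\frac{\omega_1(u_0)}{C_1}+o(1).
$$
The ratio $\omega_1(u_0)/C_1$ is bounded away from zero, and $E_1(b_S^2\mid\bar x)\le CB$.

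A patient is a treated survivor with a given binary history with probability at least $e^{-CT}$. The number of matches in Step 3, divided by $B$, therefore tends to infinity in probability. By Chebyshev's inequality and truncation,
$$
f_T(\bar x):=\sup E\Big|\hat m(\bar x)-\int m_1p_0\Big|\to0,
$$
where the supremum is over outcome laws. For every history, $f_T\le2$. Step 4 uses independent patients, so Lemma B.3(ii) gives
$$
E|\hat\tau-\tau|\le E_0f_T+O(n^{-1/2})\le2P_0\{\mu(U)\ge c\}+o(1).
$$

We now account for Step 1. We have $E\{Z(Z-W)\}=\sigma^2$. Among treated patients alive at the first visit,
$$
E(X_1\mid U)=e^\delta E\{(1-X_1)e^{Z-\sigma^2/2}\mid U\}.
$$
The moment condition and (C3) make both estimation errors $O_P(N^{-1/2})$. With probability tending to one, they are at most $TN^{-1/2}$.

On this event, condition on the first half of the sample. Compare the true law with the law obtained by substituting $(\hat\delta,\hat\sigma)$ and keeping all other mechanisms fixed. The substitution changes neither $\tau$ nor the law of $(U,\bar X)$ under $P_0$. Since $\Psi''\le1/4$, the Kullback–Leibler divergence for the $2n$ patients is at most
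$$
Cn\{T(\hat\delta-\delta)^2+(\hat\sigma-\sigma)^2\}\le CnT^3/N\to0.
$$
The loss is bounded, so the two risks differ by $o(1)$. The first part applies to every sequence of substituted laws, which completes the proof. ∎

### B.6 Proof of Theorem 5.1

For part (i), direct integration gives
$$
E_1(L^*)^2\le s_*^{-3}\int e^{T\{\Psi(u+\delta)-2\Psi(u)+\Psi(u-\delta)\}}\rho(u)\,du\le s_*^{-3}e^{\Delta^2\sup\Psi''}.
$$
The estimator in Lemma B.1 with $w=L^*$ is unbiased and has variance $O(1/N)$.

For part (ii), take a sequence typical for $u_0$. Put
$$
d=\Delta\sqrt\iota,\qquad y=\sqrt{T\iota}(u+\delta-u_0)-\xi/\sqrt{T\iota}.
$$
By Lemma B.3(i), the densities of $y$ under $p_1$ and $p_0$ converge to $\phi$ and $\phi(\cdot-d)$, respectively. Both are bounded by $Ce^{-|y|}$.

*Upper bound.* Let $H$ attain $\mathcal E_j(d)$, and construct $b$ from $g(u)=H(y)$ as in (9). Then $E\{b^2(Z)\mid U=u\}\le CT^j(1+|y|)^{2j}$, so $E_1(b^2\mid\bar x)=O(T^j)$. Also $\|gp_1-p_0\|_1\to\mathcal E_j(d)$. Thus $\limsup\overline e_B\le\mathcal E_j(d)$ for $B=N/(\log T)^2$.

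*Lower bound.* By $L_1$–$L_\infty$ duality, there is a function $|m^*|\le1$ that is orthogonal under $\phi$ to polynomials of degree at most $j$ and satisfies $\int m^*\phi(\cdot-d)=\mathcal E_j(d)$. Choose a smooth, compactly supported $|m^\circ|\le1$ within $\eta$ of $m^*$ in $L_2\{\phi+\phi(\cdot-d)\}$. Under $p_1$, its moments against $1,y,\dots,y^j$ are $O(\eta)+o(1)$.

Fix a nonzero, smooth, compactly supported $\chi\ge0$. The Gram matrix of $1,y,\dots,y^j$ under $\chi(y)p_1$ converges to a nonsingular matrix. For large $T$, there is therefore a polynomial $H_T$ of degree at most $j$, with coefficients $O(\eta)$, such that $m^\circ-\chi H_T$ has all these moments equal to zero.

Dividing by $1+C\eta$ gives a function $m$ of $u$ with
$$
|m|\le1,\qquad\int mp_0\ge\mathcal E_j(d)-C\eta.
$$
It is supported in an interval of length $O(T^{-1/2})$, so (4) gives $V(m)=O(T^{-j-1})$. Since $\eta$ is arbitrary, $\liminf\underline e_B\ge\mathcal E_j(d)$ for $B=N\log T$.

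Lemmas B.1 and B.3, with $L$ truncated at $\log T$, give the stated expression. It is bounded away from zero because the density of $U$ under $P_0$ is at least $s_*\rho$. ∎

### B.7 Proof of Theorem 5.2

For part (i), choose $j$ with $k/(2j+1)<\epsilon$, and let $T=\lfloor N^{1/(j+1/2)}\rfloor$. The function $m$ in Section B.6 has $i$th derivative $O(T^{i/2})$ in $u$. Thus $m/(T^{k/2}\log T)$ eventually belongs to the class defining $R_k$.

Take $B=N\log T$ and apply Lemma B.3(ii) to $\min\{1,T^{k/2}(\log T)\,\underline e_B\}$. Lemma B.1 then gives
$$
R_k(N,T)\ge C^{-1}T^{-k/2}/\log T,
$$
which exceeds $N^{-\epsilon}$ for large $N$.

For part (ii), take a sequence typical for $u_0$. Put $a=\operatorname{sign}(\Delta)e^{-\sigma_W^2/2}/2$ and
$$
m(u)=a\Big\{\sin(u-u_0)-\int\sin(u'-u_0)p_1(u')\,du'\Big\}.
$$
Since $E\{\sin(W-u_0)\mid U=u\}=e^{-\sigma_W^2/2}\sin(u-u_0)$, this regression has an outcome CBF bounded by one. The normal limits in Section B.6 give $\sqrt T\int mp_0\to a\Delta$.

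Let $J=[u_0-1,u_0+1]$. The exponential bound gives $\int_{J^c}p_1\le Ce^{-\sqrt{T\iota}}$, so $V(m1_{J^c})=o(T^{-2})$. Now apply (3) to $m1_J$. The term with $i=0$ is $o(T^{-2})$, because $\int mp_1=0$. For $i\ge1$,
$$
\Big|\int_Jm(u)(u-\bar u)^ip_1\Big|\le2^{i-1}\int|m(u)|\,|u-\bar u|\,p_1\le C2^i/T.
$$
Thus $V(m)\le2V(m1_J)+2V(m1_{J^c})=O(T^{-2})$.

Take $B=T\sqrt N$. Then $N=o(B)$ and $B=o(T^2)$, so $\liminf\sqrt T\,\underline e_B\ge a\Delta$. Apply Lemma B.3(ii) to $\min\{a\Delta,\sqrt T\,\underline e_B\}$, and then Lemma B.1. The last assertion follows by taking $T=\lceil\sqrt N\log N\rceil$. ∎
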